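# Universality of the Complete Level Dynamics Beyond a Critical Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law, up to a common change of basis, of a fixed number $d\ge2$ of independent $N\times N$ random matrices. For a pair $(H_0,V)$ this law governs all levels of $H_0+xV$ at all values of $x$ together. The matrices have independent centred entries (bounded, Gaussian, or sums of the two), with variances $O(1/N)$ whose row sums are $1+O(1/N)$. They are mixed with a standard Gaussian perturbation of strength $\tau$. We prove that, along subsequences of $N$, there is a critical strength $\tau_c$, bounded by a constant depending only on $d$. Below it the law is asymptotically singular to that of the standard Gaussian ensembles. Above it the two laws are mutually contiguous, with an explicit limiting density, and they merge in total variation if four moments match.

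The critical strength is positive for entries taking boundedly many values. We compute it exactly for (i) a Gaussian ensemble with alternating variances and (ii) a single frozen Gaussian sample. For equal off-diagonal variances and $\tau>\tau_c$, the whole matrix of overlaps between two eigenbases is asymptotically Haar distributed in total variation.

## I. INTRODUCTION

The levels of a complex Hamiltonian $H(x)=H_0+xV$ trace out curves as $x$ varies, and the statistics of these curves are expected to depend very little on the system. Simons and Altshuler [1] found universal correlations between two parameter values. Narayan and Shastry [2] showed that for a standard Gaussian $V$ these are the correlations of Dyson's Brownian motion [3], and that the correspondence fails at higher orders. Shukla [4] argued that the same evolution holds for large $N$ when the entries have unequal variances or non-Gaussian laws. She left open the universality of higher order correlations, and asked whether one sample represents the ensemble.

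We examine these questions for the pair $(H_0,V)$ modulo a common change of basis. This object consists of the levels, velocities and couplings of the Pechukas–Yukawa gas [5], and it determines every level curve. We compare its laws in total variation, so that correlations of all orders and on all scales are treated together.

The rigorous theory of local universality [6], including its version for one-parameter families [7], concerns the statistics of a few neighbouring levels. Results on eigenvectors [8] concern a vanishing fraction of their $N^2$ components. Closest to our aim, Figalli and Guionnet [9] compare the joint spectra of several weakly coupled invariant matrices with independent Gaussian spectra. The object studied here has of order $N^2$ degrees of freedom, and to our knowledge its universality has not been established for non-invariant ensembles.

For the independent-entry ensembles defined in Section II, mixed with a Gaussian perturbation of strength $\tau$, we find a phase transition.

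1. For $\tau$ above a constant $\tau_*(d)$, the complete dynamics is contiguous to the Gaussian one (Theorem 6). The constant does not depend on $N$ or on the laws of the entries. Our value for it is large.
2. Along subsequences, the passage from singularity to contiguity occurs at a single value $\tau_c$. The limiting density is explicit for every $\tau>\tau_c$ (Theorem 3).
3. The restriction on $\tau$ cannot be dropped. It can be necessary even if four moments match, and even if only the level curves are observed (Theorem 7).
4. In two cases the critical value can be computed (Theorems 1 and 2).

Several tools come from earlier work. The contraction of loop equations in Section IV follows Collins, Guionnet and Maurel-Segala, and Guionnet and Novak [10]. Comparing a second moment with cycle counts is familiar from the stochastic block model [11], whose Kesten–Stigum threshold has an analogue in Theorem 1. The count behind Theorem 2 is the Hagedorn count for free gauge theories [12]. Expansions in invariant Hermite polynomials were used for testing problems in [13]. A related loss of universality in matrix factorization was predicted in [14].

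Section II sets up the problem and treats the two solvable cases. Section III calculates the law above the critical point. Section IV deals with arbitrary initial matrices and non-Gaussian entries. Section V concludes, and two appendices contain the moment estimates.

## II. GENERALIZED GAUSSIAN CASE

### A. Setting

Fix $d\ge2$. A *family* is a tuple $Y=(Y_1,\dots,Y_d)$ of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices. Put $|Y|^2=\sum_j\operatorname{Tr}Y_j^2$, and let $\|\cdot\|$ be the operator norm. The group $\mathcal U=O(N)$ or $U(N)$ acts by simultaneous conjugation, and $[Y]$ denotes the orbit of $Y$.

Let $G$ have density proportional to $e^{-\beta N|G|^2/4}$, and let $Q$ be the law of $[G]$. We identify laws of orbits with conjugation-invariant laws of families.

The *coordinates* of a family are $\sqrt N$ times its independent real parameters. These parameters are the entries on and above the diagonals, with off-diagonal entries split into real and imaginary parts when $\beta=2$. We call $X$ a *Wigner family* if the following hold for some $K$ independent of $N$.

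* The coordinates are independent and centred. Each is the sum of a variable bounded by $K$ and an independent centred Gaussian of variance at most $K^2$. Either summand may vanish.
* For $\beta=2$, the real and imaginary parts of each off-diagonal entry have equal variances.
* The matrices $S_j=(\mathbb E|X_{j,ab}|^2)_{a,b}$ have row sums within $K/N$ of $1$.

With $G$ independent of $X$, set
$$
Y(\tau)=e^{-\tau/2}X+\sqrt{1-e^{-\tau}}\,G. \tag{1}
$$
This is again a Wigner family, with variance matrices $S_j(\tau)$. Let $P_\tau$ be the law of $[Y(\tau)]$, and for $\tau>0$ let $L_\tau=dP_\tau/dQ$. The Ornstein–Uhlenbeck semigroup $T_s$ associated with (1) commutes with conjugation. Hence $L_{\tau+s}=T_sL_\tau$, and the total variation distance $\mathrm{TV}(P_\tau,Q)$ is nonincreasing in $\tau$.

Two sequences of laws are *singular* if their distance tends to $1$. They are *mutually contiguous* if any sequence of events has probability tending to $0$ under one exactly when it does under the other. Constants $c,C$ never depend on $N$.

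For a word $W$ of length $|W|$ in $d$ letters, define the Wick-ordered trace
$$
:\!\operatorname{Tr}W\!:(Y)=\mathbb E_{G'}\operatorname{Tr}W(Y+iG'),
$$
where $G'$ is an independent copy of $G$. Choose one nonempty word from each class modulo rotation and reversal. Take the real part of its Wick-ordered trace. Take the imaginary part as well if $\beta=2$ and the reversal of the word is not one of its rotations. Divide each function by its limiting standard deviation under $Q$, and list them by increasing length as $z_1,z_2,\dots$, with words $W_1,W_2,\dots$.

Let $m_i$ and $v_i$ be the mean and variance of $z_i$ under $P_\tau$. The following central limit theorem is of a standard type [15]. We prove the form needed here in Appendix A.

**Lemma 1.** *Let $X$ be a Wigner family and fix $0<\tau\le\infty$. For each $i$, the numbers $|m_i|$, $v_i$ and $1/v_i$ stay bounded as $N\to\infty$. Covariances of distinct $z_i$, and joint cumulants of order at least three, tend to zero. If $W_i=Y_{j_1}\cdots Y_{j_k}$ is not of the form $Y_j$ or $Y_j^2$, then*
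$$
v_i=\operatorname{Tr}S_{j_1}(\tau)\cdots S_{j_k}(\tau)+o(1). \tag{2}
$$
*If all off-diagonal variances equal $1/N$, then $(m_i,v_i)\to(0,1)$ unless $W_i$ is $Y_j$, $Y_j^2$ or $Y_j^4$. If the coordinates have the same second and fourth moments as those of $G$, this convergence holds for every $i$.*

### B. Unequal variances

Let $J$ be the matrix with all entries $1/N$. Part (b) below belongs to the class in [4] where the variance depends on the distance from the diagonal.

**Theorem 1.**

*(a) Let $X$ be a Wigner family with $S_1=\dots=S_d=S$ and $\liminf\|S-J\|\ge\nu>0$. If $\tau>0$ and $d\nu^2e^{-2\tau}\ge1$, then $P_\tau$ and $Q$ are singular.*

*(b) Let $N$ be even and fix $|\mu|<1$. Let $Y$ be obtained from $G$ by multiplying each $(a,b)$ entry by $\sqrt{1+\mu(-1)^{a-b}}$. The law of $[Y]$ and $Q$ are mutually contiguous if $d\mu^2<1$, and singular if $d\mu^2\ge1$.*

For a pair $(H_0,V)$ the critical ratio of the two variances is therefore $3+2\sqrt2$.

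*Proof.* (a) The Hilbert–Schmidt norms of $S$ and $(S-J)J$ are $O(1)$ and $O(1/N)$. For a word of even length $k\ge4$, equation (2) gives
$$
v_i-1=e^{-k\tau}\operatorname{Tr}(S-J)^k+o(1)\ge(\nu e^{-\tau})^k+o(1).
$$
There are at least $d^k/(2k)$ classes of this length. From any subsequence extract one along which all $m_i,v_i$ converge. The limits satisfy $\sum_i(v_i-1)^2=\infty$. By Kakutani's theorem, the product of the normal laws $\mathcal N(m_i,v_i)$ is singular to the standard Gaussian product. Lemma 1 and the lower semicontinuity of total variation now give the assertion.

(b) The case $\mu=0$ is trivial. Otherwise $Y$ has the form (1), with $e^{-\tau}=|\mu|$ and with the variances of $X$ multiplied by $1\pm(-1)^{a-b}$. Singularity for $d\mu^2\ge1$ follows from (a).

Suppose $d\mu^2<1$, and let $\sigma=\operatorname{diag}((-1)^a)$. Relative to $G$, each $Y_j$ has covariance $I+\mu\operatorname{Ad}_\sigma$, where $\operatorname{Ad}_\sigma B=\sigma B\sigma^*$. For centred Gaussians of covariances $I+D_1$ and $I+D_2$ with $\|D_i\|<1$, the densities relative to the standard Gaussian have inner product $\det(I-D_1D_2)^{-1/2}$. The density $L$ of the orbit therefore satisfies
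$$
\mathbb E_QL^2=\mathbb E_U\det(I-\mu^2\operatorname{Ad}_R)^{-d/2},\qquad R=\sigma U\sigma U^*,
$$
with $U$ Haar distributed.

Put $t_k=\operatorname{Tr}R^k$, which is real. The trace of $\operatorname{Ad}_{R^k}$ is $(t_k^2+t_{2k})/2$ for $\beta=1$ and $t_k^2$ for $\beta=2$. Thus
$$
\mathbb E_QL^2=\mathbb E\exp\Big(\frac d4\sum_{k\ge1}\frac{\mu^{2k}}k\big(\beta t_k^2+\mathbf 1_{\beta=1}t_{2k}\big)\Big). \tag{3}
$$
Appendix B shows that (3) is bounded whenever $d\mu^2<1$. By the Paley–Zygmund inequality, the distance to $Q$ then stays away from $1$. Apply this at a slightly larger $|\mu|$. Theorem 3 below, whose proof does not use the present theorem, then gives mutual contiguity at $\mu$. ∎

### C. A single sample

We next freeze the initial family and ask when it represents its ensemble.

**Theorem 2.** *Let $X$ be distributed as $G$, and let $P_\tau^X$ be the law of $[Y(\tau)]$ given $X$. If $\tau>\log d$, then $\mathbb E_X\mathbb E_Q(dP^X_\tau/dQ)^2$ is bounded in $N$. If $0<\tau\le\log d$, then $\mathrm{TV}(P_\tau^X,Q)\to1$ in probability.*

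*Proof.* Averaging Mehler's formula over $\mathcal U$ gives
$$
\frac{dP^X_\tau}{dQ}(Y)=\sum_h e^{-\tau\deg h/2}h(X)h(Y),
$$
where $h$ runs through an orthonormal basis of invariant Hermite polynomials. By the first fundamental theorem of invariant theory [16], invariant homogeneous polynomials of degree $k$ are spanned by products of traces of words of total length $k$. The second moment is therefore
$$
\sum_he^{-\tau\deg h}\le\prod_{k\ge1}(1-e^{-k\tau})^{-d^k},
$$
and the product converges for $\tau>\log d$.

For the converse, the pairs $(z_i(X),z_i(Y(\tau)))$ converge to independent Gaussian pairs with correlations $e^{-\tau|W_i|/2}$ (Appendix A). The squared correlations sum to at least $\sum_k(de^{-\tau})^k/(2k)=\infty$. By Kakutani's theorem, the joint law of $(X,[Y(\tau)])$ is singular to the product of its marginals. The distance between these two laws equals $\mathbb E_X\mathrm{TV}(P_\tau^X,Q)$. ∎

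## III. CALCULATION OF $P_\tau$

As soon as $P_\tau$ overlaps $Q$ at all, any further perturbation makes its density explicit. Define
$$
F_n=\prod_{i\le n}v_i^{-1/2}\exp\Big(\frac{z_i^2}2-\frac{(z_i-m_i)^2}{2v_i}\Big). \tag{4}
$$

**Theorem 3.** *Let $X$ be a Wigner family. Suppose that $\limsup\mathrm{TV}(P_{\tau_0},Q)<1$ along a sequence of $N$, for some $\tau_0>0$. Along that sequence, for every $\tau>\tau_0$, the laws $P_\tau$ and $Q$ are mutually contiguous and*
$$
\lim_{n\to\infty}\limsup_{N\to\infty}\ \mathbb E_Q\min(1,|L_\tau-F_n|)=0. \tag{5}
$$
*Consequently, every sequence of $N$ has a subsequence with a critical value $\tau_c\in[0,\infty]$. The laws are singular for $\tau<\tau_c$, while mutual contiguity and (5) hold for $\tau>\tau_c$.*

*Proof.* The sum of a bounded real variable and an independent nondegenerate Gaussian satisfies a Poincaré inequality, with a constant controlled by the bound and by upper and lower bounds on the Gaussian variance [17]. By tensorization, both $Y(\tau_0)$ and $G$ satisfy
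$$
\operatorname{Var}f\le\frac CN\,\mathbb E|\nabla f|^2. \tag{6}
$$

*Contiguity.* Let $B$ be an invariant event that is neither null nor of full measure. Let $\Phi$ be the standard normal distribution function, and put
$$
h=\Phi^{-1}(T_{\tau-\tau_0}\mathbf 1_B).
$$
By the Neyman–Pearson lemma, shifting a standard Gaussian vector by $u$ changes $\Phi^{-1}$ of the probability of any event by at most $|u|$. So $h$ is $C\sqrt N$-Lipschitz, uniformly in $B$. It is also invariant.

By (6), $h$ has bounded variance under $P_{\tau_0}$ and under $Q$. Its two means differ by a bounded amount, since otherwise Chebyshev's inequality would force the distance between these laws to approach $1$. Now
$$
P_\tau(B)=\mathbb E_{P_{\tau_0}}\Phi(h),\qquad Q(B)=\mathbb E_Q\Phi(h).
$$
Each of these tends to zero exactly when the corresponding mean of $h$ tends to $-\infty$. This proves mutual contiguity.

*The density.* Choose $\tau_1\in(\tau_0,\tau)$. By contiguity, $L_{\tau_1}$ is uniformly integrable under $Q$. Given $\varepsilon>0$, truncate it at a large constant, apply $T_{\tau-\tau_1}$, and discard the Hermite components of degree above a large $k_0$. The semigroup multiplies degree $k$ by $e^{-k(\tau-\tau_1)/2}$. We thus obtain invariant polynomials $f_N$ of degree at most $k_0$ with
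$$
\|f_N\|_{L^2(Q)}\le C_\varepsilon,\qquad \|L_\tau-f_N\|_{L^1(Q)}\le\varepsilon,
$$
where $k_0$ does not depend on $N$.

Wick ordering changes a trace only by invariants of lower degree. By [16] and induction on the degree, $f_N$ is a polynomial of degree at most $k_0$ in $z=(z_1,\dots,z_n)$, for any fixed $n$ large enough in terms of $k_0$. Under $Q$, the moments of $z$ converge to those of the standard Gaussian law $\gamma_n$. The coefficients of $f_N$ are therefore bounded.

From any subsequence extract one along which these coefficients converge, as do $m_i,v_i$ for $i\le n$. Call the limiting polynomial $f$, and the limiting function (4) $F$. By Lemma 1, the law of $z$ under $P_\tau$ converges to $F\gamma_n$. Testing against bounded continuous functions gives $\|F-f\|_{L^1(\gamma_n)}\le\varepsilon$. Hence the $\limsup$ in (5) is at most $2\varepsilon$.

*The critical value.* Choose a subsequence along which $\mathrm{TV}(P_\tau,Q)$ converges for every positive rational $\tau$. Let $\tau_c$ be the infimum of those $\tau$ with limit less than $1$. Monotonicity and the first assertion finish the proof. ∎

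In particular, for $\tau>\tau_c$, any statistic of the level curves that concentrates at a deterministic value for the Gaussian ensembles concentrates at the same value under $P_\tau$. With equal variances we can say more.

**Corollary 4.** *Suppose that all off-diagonal variances equal $1/N$, and let $\tau>\tau_0$ be as in Theorem 3. Along the same sequence of $N$:*

*(a) $L_\tau$ differs by $o(1)$ in probability from the product of the $3d$ factors of (4) belonging to the words $Y_j$, $Y_j^2$, $Y_j^4$.*

*(b) Let $U_j$ be the eigenvector matrix of $Y_j(\tau)$, with independent uniform signs or phases on its columns. Up to $o(1)$ in total variation, the matrices $U_1^*U_2,\dots,U_1^*U_d$ are independent, Haar distributed, and independent of all $d$ spectra.*

*(c) If the coordinates have the same second and fourth moments as those of $G$, then $\mathrm{TV}(P_\tau,Q)\to0$. The two ensembles can then be coupled so that, with probability tending to one, $\sum_jx_jY_j(\tau)$ and $\sum_jx_jG_j$ have identical spectra for every $x\in\mathbb R^d$.*

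*Proof.* By Lemma 1 each of the other factors in (4) tends to $1$, so (a) follows from (5). Under the assumption of (c) every factor tends to $1$, and Scheffé's lemma applies.

The factors in (a) depend only on the $d$ spectra. By uniform integrability, $L_\tau-\mathbb E_Q[L_\tau\mid\text{spectra}]\to0$ in $L^1(Q)$. Since (b) holds exactly under $Q$, it holds up to $o(1)$ under $P_\tau$. ∎

## IV. NON-GAUSSIAN CASE

### A. Arbitrary initial matrices

It remains to show that $\tau_c$ is finite. We first prove that a strong Gaussian perturbation retains essentially no information about a family beyond its traces of short words. No randomness or spectral regularity of the initial family is assumed.

Put $r=1/(3200d)$ and
$$
\Delta(X,X')=\sup_W\ r^{-|W|}\,|\operatorname{Tr}W(X)-\operatorname{Tr}W(X')|.
$$

**Theorem 5.** *Let $X,X'$ be deterministic families with $\|X_j\|,\|X_j'\|\le r/40$ for all $j$. The relative entropy of the laws of their perturbed orbits satisfies*
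$$
\mathrm{KL}\big([X+G]\,\big|\,[X'+G]\big)\le C_d\big(\Delta(X,X')^2+N^{-2}\big). \tag{7}
$$

*Proof.* The left side is at most $\beta N|X-X'|^2/4$, so we may assume $N\ge4$. Let $\mathcal U_0=SO(N)$ or $SU(N)$. In the Hilbert–Schmidt metric its Ricci curvature is at least $N/8$. We use the Bakry–Émery criterion: if the Ricci curvature plus the Hessian of minus the log-density is at least $\kappa$, then the Poincaré and logarithmic Sobolev inequalities hold with constants $O(1/\kappa)$. Both facts are in [18, Section 4.4 and Appendix F].

*Step 1: reduction to conditional means.* Let $p_X$ be the density of $UXU^*+G$, with $U$ Haar on $\mathcal U_0$. Passing to orbits decreases relative entropy, so it suffices to compare $p_X$ and $p_{X'}$. Writing $A_j=UX_jU^*$, we have
$$
p_X(Y)\propto e^{-\beta N|Y|^2/4}\int\exp\Big(\frac{\beta N}2\sum_j\operatorname{Tr}Y_jA_j\Big)\,dU.
$$
For fixed $Y$, let $\langle\cdot\rangle$ be expectation under the probability measure proportional to this integrand. Define $\langle\cdot\rangle'$ in the same way from $X'$. For a word $w$ in the $2d$ letters $A_j,Y_j$, define the matrix
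$$
\delta(w)=\langle w\rangle-\langle w\rangle'.
$$
Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|B\|_2^2=\operatorname{tr}BB^*$.

The law $p_{X'}$ is a Lipschitz image of Haar measure times Gaussian measure. It therefore has logarithmic Sobolev constant $O(1/N)$. Since $\nabla_{Y_j}\log(p_X/p_{X'})=\frac{\beta N}{2}\delta(A_j)$, we obtain
$$
\mathrm{KL}(p_X\mid p_{X'})\le CN^2\sum_j\mathbb E_{p_X}\|\delta(A_j)\|_2^2. \tag{8}
$$
The event $\max_j\|Y_j\|>4$ has probability at most $Ce^{-cN}$, and $\|\delta(A_j)\|_2\le1$ always. We may thus fix $Y$ with all $\|Y_j\|\le4$.

Give each letter $A_j$ the weight $r$ and each letter $Y_j$ the weight $160$. Let $\omega(w)$ be the product of the weights in $w$. The product of the norms of its letters is at most $40^{-|w|}\omega(w)$. In particular,
$$
\mathcal D=\sup_w\|\delta(w)\|_2/\omega(w)
$$
is finite. By (8) it is enough to prove
$$
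\mathcal D\le C(\Delta/N+N^{-2}). \tag{9}
$$

*Step 2: factorization.* Let $\partial_\Omega$ be the derivative along $U\mapsto e^{t\Omega}U$. Since $\partial_\Omega A_j=[\Omega,A_j]$,
$$
\partial_\Omega w=\sum_{w=uv}\epsilon(u,v)\,u\Omega v,\qquad
\epsilon(u,v)=\mathbf 1_{v\text{ begins with an }A}-\mathbf 1_{u\text{ ends with an }A}. \tag{10}
$$
The sum runs over all $|w|+1$ cuts, including those with $u$ or $v$ empty.

We have $|\operatorname{Tr}Y_j[\Omega,[\Omega,A_j]]|\le4\|Y_j\|\|A_j\|\operatorname{Tr}\Omega\Omega^*$. So the exponent in Step 1 has Hessian of norm less than $N/16$, and $\langle\cdot\rangle$ has Poincaré constant $O(1/N)$. By (10), for every fixed matrix $B$,
$$
\operatorname{Var}(\operatorname{tr}Bw)^{1/2}\le CN^{-1}(|w|+1)\,40^{-|w|}\omega(w)\|B\|_2.
$$
Cauchy–Schwarz and duality in $B$ give, for $w=uv$,
$$
\big\|\langle(\operatorname{tr}u)v\rangle-\langle\operatorname{tr}u\rangle\langle v\rangle\big\|_2
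\le CN^{-2}(|w|+1)^2\,40^{-|w|}\omega(w). \tag{11}
$$
The same holds for $\langle\cdot\rangle'$.

*Step 3: the loop equation.* Put $\Gamma=\sum_j[A_j,Y_j]$. Invariance of Haar measure gives
$$
\langle\partial_\Omega w\rangle+\frac{\beta N}2\langle\operatorname{Tr}(\Omega\Gamma)\,w\rangle=0.
$$
For $\beta=2$ this holds trivially for scalar $\Omega$ too. Multiply on the left by $\Omega$ and sum over an orthonormal basis of the Lie algebra of $\mathcal U$. The identities
$$
\sum_\Omega\Omega B\Omega=\frac\beta2\big(\mathbf 1_{\beta=1}B^T-(\operatorname{Tr}B)I\big),\qquad
\sum_\Omega\operatorname{Tr}(\Omega\Gamma)\,\Omega=-\Gamma
$$
give
$$
\sum_{w=uv}\epsilon(u,v)\Big(\langle(\operatorname{tr}u)v\rangle-\frac{\mathbf 1_{\beta=1}}N\langle u^Tv\rangle\Big)+\langle\Gamma w\rangle=0. \tag{12}
$$

*Step 4: contraction.* Suppose that $w$ begins with an $A$ and that $|w|+1\le N/10$. The cut with $u$ empty contributes $\langle w\rangle$ to the first part of (12). Subtract the equations for $X$ and $X'$, and estimate the other terms in $\|\cdot\|_2$.

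* In the first part, the cut with $v$ empty contributes $|\operatorname{tr}\delta(w)|$ if $w$ ends with an $A$, and zero otherwise.
* A cut with both parts nonempty contributes at most $(40^{-|u|}+40^{-|v|})\mathcal D\omega(w)$, apart from the errors (11). These cuts together give at most $(\frac2{39}\mathcal D+CN^{-2})\omega(w)$.
* For $\beta=1$, each $u^Tv$ is a word of weight $\omega(w)$. These terms give at most $\mathcal D\omega(w)/10$.
* The polynomial $\Gamma w$ consists of $2d$ words of weight $160r\,\omega(w)$. It gives at most $\mathcal D\omega(w)/10$.

Thus
$$
\|\delta(w)\|_2\le\mathbf 1_{w\text{ ends with an }A}\,|\operatorname{tr}\delta(w)|+\big(\tfrac3{10}\mathcal D+CN^{-2}\big)\omega(w). \tag{13}
$$
For $|w|+1>N/10$, the same inequality follows from $\|\delta(w)\|_2\le2\cdot40^{-|w|}\omega(w)$.

If $w$ contains only letters $A$, then $|\operatorname{tr}\delta(w)|\le\omega(w)\Delta/N$. If it contains both kinds of letters, rotate it to begin with an $A$ and end with a $Y$. This preserves its trace and weight, and removes the first term of (13). In both cases
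$$
|\operatorname{tr}\delta(w)|\le\big(\Delta/N+\tfrac3{10}\mathcal D+CN^{-2}\big)\omega(w).
$$
Finally, a word beginning with a $Y$ satisfies $\|\delta(w)\|_2\le\mathcal D\omega(w)/40$, because its first letter can be taken outside the expectations. Combining these bounds gives
$$
\mathcal D\le\Delta/N+\tfrac35\mathcal D+CN^{-2},
$$
which proves (9). ∎

### B. Independent entries

**Theorem 6.** *There is $\tau_*(d)<\infty$, depending only on $d$, such that for every Wigner family and every $\tau>\tau_*(d)$ the laws $P_\tau$ and $Q$ are mutually contiguous and (5) holds. For equal off-diagonal variances $1/N$, Corollary 4 applies. No subsequence is needed.*

We use the following estimate, proved in Appendix A. Let $\varphi(W)$ be the number of noncrossing pairings of the positions of $W$ that pair equal letters.

**Lemma 2.** *For a Wigner family, large $N$, and a word of length $k\le N^{1/9}$,*
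$$
|\mathbb E\operatorname{Tr}W(X)-N\varphi(W)|\le Ck^82^k.
$$

*Proof of Theorem 6.* Let $Z=Y(1)$, a Wigner family satisfying (6). Apply Lemma 2 to $Z_j^p$, with $p$ even and of order $\log^2N$. It gives $\mathbb E\|Z_j\|^p\le2^{p+1}N$. Hence $\max_j\|Z_j\|\le3$ with probability tending to one, and $\mathbb E\max_j\|Z_j\|^{2k}\le9^k$ for $k\le\log N$.

By (6), $\operatorname{Var}\operatorname{Tr}W(Z)\le Ck^29^k$ for words of length $k\le\log N$. For these words,
$$
\mathbb E|\operatorname{Tr}W(Z)-N\varphi(W)|\le Ck^83^k. \tag{14}
$$
The same statements hold for an independent copy $G'$ of $G$.

Put $a=r/(120d)$, and let $E$ be the event that all matrices in $Z$ and $G'$ have norm at most $3$. On $E$, Theorem 5 applies to $aZ$ and $aG'$. Use (14) for short words and the norm bound for long ones:
$$
\mathbb E[\Delta(aZ,aG');E]\le C\sum_{k\ge1}d^k(120d)^{-k}k^83^k+2N(40d)^{-\log N}\le C.
$$
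So, with probability at least $1/2$, the relative entropy in (7) is bounded by a constant.

Now use the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ and the convexity of total variation. They show that the laws of $[aZ+G]$ and $[aG'+G]$ are at distance at most $1-c$. After division by $\sqrt{1+a^2}$, these laws are $P_{\tau_*}$ and $Q$, with
$$
\tau_*=1+\log(1+a^{-2}).
$$
Theorem 3 completes the proof. ∎

This value is $O(\log d)$. Theorem 1(b), where $\tau_c=\frac12\log d$, shows that the order in $d$ is correct.

### C. Failure under weak perturbations

The singularity in Section II is detected by traces. Non-Gaussian entries give a second mechanism, which can be invisible to every fixed collection of traces.

**Theorem 7.**

*(a) Suppose that each coordinate of a Wigner family takes at most $K$ values. There is $c=c(K,d)>0$ such that $P_\tau$ and $Q$ are singular for $\tau\le c$.*

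*(b) For $\beta=1$ and $d=2$, there are $c>0$ and a Wigner family with the same variances as $G$ such that the following holds for $0<\tau\le c$. The law of the level curves $x\mapsto\operatorname{spec}(Y_1(\tau)+xY_2(\tau))$ alone is singular to the Gaussian one.*

*Proof.* Let $Z$ have independent coordinates with uniformly bounded densities, and let $|Y|\le C\sqrt N$. We claim that for $0<\eta\le1$,
$$
\mathbb P\big(\operatorname{dist}(Z,[Y])\le\eta\sqrt N\big)\le e^{CN^2}\eta^{N^2/2}. \tag{15}
$$
The group $\mathcal U$ has an $\eta$-net in operator norm of size at most $2(C/\eta)^{\dim\mathcal U}$. To construct one, exponentiate a net of the ball of radius $\pi$ in the Lie algebra, and include its translate to the second component when $\beta=1$. The neighbourhood in (15) is covered by this many balls of radius $C\eta\sqrt N$. By a volume estimate each ball has probability at most $(C\eta)^D$, where $D$ is the number of coordinates. Since $d\ge2$, we have $D-\dim\mathcal U\ge N^2/2$. This proves (15).

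(a) The support of $X$ has at most $K^D$ points. Let $B$ be the $\eta\sqrt N$-neighbourhood of their orbits. By (15), $Q(B)\le e^{-N^2}$ for a small constant $\eta$. On the other hand, $|Y(\tau)-X|\le C\sqrt{\tau N}$ with probability tending to one. Thus $P_\tau(B)\to1$ for small $\tau$.

(b) Knowing the level curves is equivalent to knowing
$$
p_Y=\det(x_0I+x_1Y_1+x_2Y_2).
$$
We use two classical facts [19]. A general plane curve of degree $N$ has a symmetric linear determinantal representation. For a smooth curve, the representations modulo complex congruence correspond to theta characteristics without sections, and so number at most $2^{(N-1)(N-2)}$.

The first fact implies that the discriminant of $p_Y$ is a nonzero polynomial in $Y$. Hence $p_Y$ is smooth for almost every $Y$. A congruence between two pencils with $x_0$-coefficient $I$ is complex orthogonal, so it preserves all traces of words. These traces separate the real orbits by [16]. A smooth $p_Y$ therefore arises from at most $2^{N^2}$ orbits, all with the same value of $|Y|$.

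For each coordinate $\alpha$ choose $u_\alpha\in[1/2,1]$. Let that coordinate of $X$ take the values $\pm u_\alpha$ and $\pm\sqrt{2-u_\alpha^2}$ with equal probabilities, multiplied by $\sqrt2$ on the diagonal. This is a Wigner family with the variances of $G$. Denote its support by $\mathcal X_u$.

Let $B_u$ be the event that $|Y|\le2\sqrt N$, that $p_Y$ is smooth, and that some $Y'$ with $p_{Y'}=p_Y$ lies within $\eta\sqrt N$ of $\mathcal X_u$. This event depends only on the level curves. As in (a), $P_\tau(B_u)\to1$ uniformly in $u$ for $0<\tau\le c\eta^2$.

Now take the $u_\alpha$ independent and uniform. Each of the $4^D$ points of $\mathcal X_u$ has independent coordinates with bounded densities. For every fixed $Y$, (15) gives
$$
\mathbb P_u(Y\in B_u)\le4^D\,2^{N^2}e^{CN^2}\eta^{N^2/2}\le e^{-N^2}
$$
when $\eta$ is small. By Fubini's theorem, for each $N$ there is a choice of $u$ with $Q(B_u)\le e^{-N^2}$. ∎

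For example, let the coordinates take the values $0,\pm\sqrt3$ with probabilities $\frac23,\frac16,\frac16$, scaled to the variances of $G$. They match the first four Gaussian moments. Along the subsequences of Theorem 3, the limit of $\mathrm{TV}(P_\tau,Q)$ drops from $1$ to $0$ at a point $\tau_c\in[c,\tau_*(d)]$.

## V. CONCLUSION

For Wigner families with a sufficiently strong Gaussian component, the complete level dynamics differs from that of the standard ensembles only through the explicit factor (4). When four moments match, even this difference disappears. Within this class, this settles the universality of higher order parametric correlations raised in [4], in total variation. Unrestricted universality in this sense is false: unequal variances and non-Gaussian entries can each remain detectable up to a positive critical perturbation strength.

Several questions remain. Our numerical value of $\tau_*(d)$ is large, and we have not shown that $\tau_c$ is independent of the subsequence for a fixed entry law. The sharp transitions concern the full orbit, and the level curves alone may become universal earlier. Finally, the positive results require a Gaussian component, so they do not cover the entry densities $e^{-q(x)}$, with $q$ a polynomial of degree greater than two, considered in [4].

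## APPENDIX A

**Proof of Lemma 1.** Write each Wick-ordered trace using its own independent copy of $G'$. Expand a product of traces in matrix entries, and apply the moment–cumulant formula. This partitions the letters into blocks. A nonzero block has $p\ge2$ letters, all from the same matrix and carrying the same unordered pair of indices.

Split the cumulant of a block according to the relative orientations of its letters. Each orientation identifies indices and carries a weight $w(a,b)=O(N^{-p/2})$. Assign the value at $a=b$ to just one orientation, the opposite one when $p=2$.

For $p=2$ and $a\ne b$, the weight is $S_j(\tau)_{ab}$ if the letters lie in different traces. It is $S_j(\tau)_{ab}-1/N$ if they lie in the same trace. For $\beta=2$, the parallel orientation has weight zero instead. Thus the weights of pairs within one trace have row sums $O(1/N)$.

The identifications define a multigraph whose vertices are classes of indices and whose edges are blocks. Vertex labels are summed without restriction, so the sum factorizes over components. Joint cumulants of the traces are therefore sums over connected graphs.

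A connected graph with $v$ vertices and block sizes $p_e$ contributes $O(N^{v-\sum_ep_e/2})$. A bridge has even $p_e$, because traces are closed walks. The exponent is thus negative except for:

* a tree with all $p_e=2$, with exponent $1$;
* a tree with one $p_e=4$ and all others equal to $2$, with exponent $0$;
* a graph with exactly one cycle and all $p_e=2$, with exponent $0$.

An edge with $p_e=2$ ending in a leaf pairs consecutive letters of one trace. Summing over that leaf gains a factor $1/N$. A tree with at least two edges has two leaves on different edges. So only three types of graph survive, each contributing $O(1)$:

1. A single edge with $p=2$. It contributes to the mean for $Y_j^2$.
2. A single edge with $p=4$. It contributes to the mean for $Y_j^4$ or the variance for $Y_j^2$.
3. A cycle, possibly a loop, with all $p_e=2$.

In the third case, regard the traces as polygons glued along paired sides. The resulting connected surface has as many vertices as edges, so its Euler characteristic equals the number of traces. There are therefore at most two traces. If there are two, the surface is a sphere and each trace goes once around the cycle. The two words then agree up to rotation and reversal.

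Higher cumulants and covariances of different classes consequently vanish in the limit. A cycle of length $k\ge2$ between two traces has weight $\operatorname{Tr}\prod_lS_{j_l}(\tau)+o(1)$, compared with $1+o(1)$ under $Q$. For $\beta=2$ only opposite orientations occur, so the real and imaginary parts retained in our list are asymptotically uncorrelated and have equal variances. This proves (2).

The trace in (2) is at least $(1-e^{-\tau})^k$. The variances of $\operatorname{Tr}Y_j$ and $\operatorname{Tr}Y_j^2$ are bounded below because the coordinates are independent and have nondegenerate Gaussian components.

If all off-diagonal variances equal $1/N$, pair weights within a trace are supported on $a=b$. A cycle with one trace then survives only if it is a loop, which corresponds to $Y_j^2$. If second and fourth moments match, all surviving contributions agree with those under $Q$. This proves the remaining assertions. ∎

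For Theorem 2, apply the same expansion to traces of the jointly Gaussian families $X$ and $Y(\tau)$. Each pair joining the two families acquires a factor $e^{-\tau/2}$, which gives the stated joint limit.

**Proof of Lemma 2.** Expand the trace over closed walks with $k$ steps. In a nonzero term every edge is used at least twice. If the walk has $v$ vertices, put $\ell=k-2(v-1)\ge0$. The value $\ell=1$ is impossible, since the graph would be a tree and the length would be even.

For $\ell=0$ the walk goes around a tree, and exactly $\varphi(W)\le2^k$ shapes have matching letters. Summing the product of variances over all labels gives $N+O(k)$. To estimate the labelings in which two specified vertices coincide, bound one edge on the path between them by $C/N$. The rest is again a tree, so the sum is $O(1)$. Each shape therefore contributes $N+O(k^2)$.

For $\ell\ge2$, the Füredi–Komlós bound [18, Lemma 2.1.23] gives at most $2^kk^{3\ell}$ shapes. Our assumptions imply
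$$
\mathbb E|X_{j,ab}|^p\le(S_j)_{ab}\,(Cp/\sqrt N)^{p-2}\qquad(p\ge2).
$$
Keep one variance on each edge of a spanning tree, and bound all remaining factors uniformly. Each shape contributes at most $2N(Ck/\sqrt N)^\ell$. The total is at most
$$
2^{k+1}N\sum_{\ell\ge2}(Ck^4/\sqrt N)^\ell\le Ck^82^k.
$$
This proves the lemma. ∎

## APPENDIX B

We prove that (3) is bounded when $d\mu^2<1$, using the loop-equation method of Johansson [20].

Put $n=N/2$. The eigenvalues of $R$ are $e^{\pm i\theta_1},\dots,e^{\pm i\theta_n}$, where the $\theta_i/2$ are the principal angles between a fixed and a uniformly random subspace of dimension $n$. Their law is the Jacobi ensemble [21], with density on $(0,\pi)^n$ proportional to
$$
\prod_{i<j}|2\cos\theta_i-2\cos\theta_j|^\beta\prod_i\sin^{\beta-1}\theta_i. \tag{B1}
$$
We have $t_k=2\sum_i\cos k\theta_i$, and in particular $t_0=2n$.

*Rough bounds.* On the convex set of ordered angles, minus the logarithm of (B1) has Hessian form at least
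$$
\frac\beta4\sum_{i<j}\big((\xi_i-\xi_j)^2+(\xi_i+\xi_j)^2\big)=\frac\beta2(n-1)|\xi|^2.
$$
Since $t_k$ is $2k\sqrt n$-Lipschitz, the variable $t_k-\mathbb Et_k$ has sub-Gaussian norm at most $Ck$.

Fix $k_0$, and let $\mathbb E_h$ be expectation after tilting (B1) by $\exp(\sum_{l\le k_0}h_lt_l)$. Integrate by parts along the vector field $(\sin k\theta_i)_i$, using
$$
-\frac{\sin k\theta\sin\theta-\sin k\phi\sin\phi}{\cos\theta-\cos\phi}
=\cos k\theta+\cos k\phi+2\sum_{l=1}^{k-1}\cos l\theta\cos(k-l)\phi.
$$
There are no boundary terms, and we obtain
$$
\frac{\beta n}2\mathbb E_ht_k+\frac\beta4\sum_{l=1}^{k-1}\mathbb E_ht_lt_{k-l}
=\frac12\sum_{l\le k_0}l\,h_l\,\mathbb E_h(t_{|k-l|}-t_{k+l})+O(kn). \tag{B2}
$$
At $h=0$, induction gives $|\mathbb Et_k|\le Ck$ for $k\le n^{1/3}$. For larger $k$ we have $|t_k|\le2n\le2k^3$. So every $t_k$ has sub-Gaussian norm at most $Ck^3$.

*Sharp tails for finitely many modes.* Constants may now depend on $k_0$. For $|h|\le Cn^{2/3}$, the tilted Hessian is still at least $cn$. The variances of $t_1,\dots,t_{2k_0}$ are therefore bounded. Their means are $O(1+|h|)$, since their derivatives in $h$ are covariances. Equation (B2) becomes
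$$
\mathbb E_ht_k=\frac{2k}\beta h_k+O(1+|h|^2/n)\qquad(k\le k_0).
$$
Put $s=(t_k\sqrt{\beta/(2k)})_{k\le k_0}$. Integrating in $h$ gives
$$
\log\mathbb Ee^{g\cdot s}\le|g|^2/2+C(1+|g|)\qquad(|g|\le n^{2/3}).
$$
Chernoff's inequality and a finite net of directions yield, for every $\varepsilon>0$,
$$
\mathbb P(|s|\ge u)\le C_\varepsilon e^{-(1-\varepsilon)u^2/2} \tag{B3}
$$
when $u\le n^{2/3}$.

For larger $u$, put $\rho=1-1/n$ and use
$$
\log|1-e^{ix}|\le\log|1-\rho e^{ix}|-\tfrac12\log\rho.
$$
Apply this to pairs among the points $e^{\pm i\theta_j}$, and add the $O(n)$ missing diagonal and conjugate pairs at a cost $O(\log n)$ each. This gives
$$
4\sum_{i<j}\log|2\cos\theta_i-2\cos\theta_j|\le-\sum_{k\ge1}\frac{\rho^kt_k^2}k+Cn\log n.
$$
By Jensen's inequality, the integral of (B1) is at least $e^{-Cn}$. Hence $\mathbb P(|s|\ge u)\le e^{-u^2/2+Cn\log n}$, which extends (B3) to all $u$.

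*Conclusion.* In the exponent of (3), the quadratic terms with $k\le k_0$ total at most $d\mu^2|s|^2/2$. Choose $p>1$ with $pd\mu^2<1$. By (B3), their exponential is bounded in $L^p$.

The remaining quadratic terms have sub-exponential norm at most $C\sum_{k>k_0}\mu^{2k}k^6$, with $C$ independent of $k_0$. This is as small as required when $k_0$ is large. The linear terms have bounded sub-Gaussian norm. Hölder's inequality now bounds (3) uniformly in $N$. ∎
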